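\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tent}{t_{\mathrm{ent}}}

\title{Between Local and Global:\\ the Optimal Speed of No-U-Turn Sampling for Permutations}
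\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible speed, over all direction laws, of the discrete No-Underrun Sampler (NURS) of Bou-Rabee and Wang. The target is the $L^\alpha$ Mallows model on $S_n$ at inverse temperature $\beta_0n^{-\alpha}$, for any fixed $\alpha\ge1$ and $\beta_0>0$. Allow $M$ doublings and put $m=\min\{M,\sqrt{n\log n}\}$. The optimal relaxation time is $\Theta(n/m)$. The optimal mixing time, in relative entropy or in total variation at accuracy $1/n$, is $\Theta(n\log n/m)$. Long orbits therefore reduce the number of transitions from $n\log n$ to $\sqrt{n\log n}$, and no further. The barrier is Landau's bound on the order of a permutation. It is attained by directions whose cycles have distinct prime lengths and consist mostly of neighboring sites. These results include the stopping rules of the algorithm. We also show that conjugation-invariant direction laws gain at most a constant factor from long orbits, and we rule out logarithmic mixing for all six standard permutation distances.
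\end{abstract}

\section{Introduction}

The No-U-Turn Sampler \cite{HG} and its gradient-free relative, the No-Underrun Sampler (NURS) \cite{BCLO}, build a trajectory by repeated doubling and draw the next state from it. Bou-Rabee and Wang \cite{BW} carried this mechanism to the symmetric group. Their sampler draws a \emph{direction} $\rho\in S_n$, explores at most $2^M$ points of the orbit $\{\sigma\rho^k\}$, and selects one with probability proportional to its weight. The target is the Mallows model
\begin{equation}\label{eq:mallows}
\pi(\sigma)\propto\exp[-\beta\,d(\sigma,\mathrm{id})],\qquad\sigma\in S_n .
\end{equation}
They ask when samplers of this kind mix in logarithmic time and how the geometry of the orbits governs the spectral gap. They also suggest that orbit sampling is intermediate between local and global methods \cite[Section~6]{BW}.

This paper answers these questions for the $L^\alpha$ models
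\begin{equation}\label{eq:Lalpha}
d(\sigma,\mathrm{id})=\sum_{i=1}^n|\sigma(i)-i|^\alpha,\qquad\beta=\beta_0n^{-\alpha},\qquad\alpha\ge1,\quad\beta_0>0 .
\end{equation}
This is the scale on which $\pi$ has a nonuniform limit density \cite{Muk}, and the scale of the block-shuffle experiments in \cite{BW}. The constant $\beta_0$ need not be small.

\subsection{Background and Motivation}

\paragraph{Orbit samplers on $S_n$.}
The closest earlier result is \cite[Theorem~4.4]{BW}. For a version of NURS without stopping rules it gives mixing in $O(n^2\log n)$ steps, provided $\beta\lesssim n^{-4}$ for $L^1$ or $\beta\lesssim n^{-5}$ for $L^2$. The same bound holds for two-point (Barker) updates, so it does not show whether long orbits help. For the uniform target, Boardman, Rudolf and Saloff-Coste \cite{BRS} asked how much is gained by moving along whole cyclic subgroups. They found at most a constant factor, in $L^2$, for top-to-random.

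\paragraph{Global updates.}
For $\alpha\in\{1,2\}$ and small $\beta_0$, Zhong \cite{Zho} proved that auxiliary-variable chains of the type described in \cite{AD} mix in $O(\log n)$ steps. These chains resample from sets much larger than a cyclic orbit. Random-transposition Metropolis needs $\Omega(n\log n)$ steps in the same setting \cite{Zho}.

\paragraph{Multiproposal methods.}
Pozza and Zanella \cite{PZ} showed that $N$ Gaussian random-walk proposals improve the spectral gap by at most polylogarithmic factors on well-conditioned log-concave targets. Our spectral bound shares their idea of controlling the largest available jump. Here the proposal law is arbitrary, the target is discrete, and the bound is attained.

\paragraph{Entropy methods.}
Our upper bound uses entropic independence \cite{AJKPV} and the negative-fields localization of Chen and Eldan \cite{CE} to reduce to uniform permutations. It then uses a chain-rule argument descended from Lee and Yau \cite{LY} and Morris \cite{Mor}. Entropy inequalities for resampling one block of a uniform permutation appear in \cite{BC,CS}. We need many simultaneous blocks, on several scales, under a nonuniform measure.

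\subsection{Main Results}

For a reversible kernel $K$, let $\trel$ be the inverse absolute spectral gap and $\tmix(\delta)$ the worst-case total-variation mixing time. Let $\tent$ be the first $t$ with $\max_\sigma D(K^t(\sigma,\cdot)\|\pi)\le1/4$, where $D$ is relative entropy. NURS has three parameters: the direction law $q$, the maximal number of doublings $M$, and a stopping threshold $\varepsilon$.

\begin{theorem}[Optimal speed of NURS]\label{thm:main}
Fix $\alpha\ge1$ and $\beta_0>0$, and let $\pi$ be given by \eqref{eq:mallows}--\eqref{eq:Lalpha}. Let $M\ge1$, put $m=\min\{M,\sqrt{n\log n}\}$, and let $0<\varepsilon\le2^{-m}$. For all $n\ge n_0$,
\[
\inf_q\trel\asymp\frac nm,\qquad\inf_q\tent\asymp\inf_q\tmix(1/n)\asymp\frac{n\log n}{m}.
\]
The infima run over all direction laws, and $n_0$ and the implied constants depend only on $\alpha$ and $\beta_0$. One explicit law attains all three orders. The lower bounds hold for every $\varepsilon\in(0,1)$. The same statements hold, with $m=\sqrt{n\log n}$, for the kernel that resamples from the entire orbit.
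\end{theorem}

\noindent\textbf{A square-root speedup.}
An orbit of length $2^M$ is thus worth a factor of order $M$, until $M$ reaches $\sqrt{n\log n}$. The saturation comes from Landau's theorem \cite{Lan} that the largest order $g(n)$ of an element of $S_n$ satisfies
\begin{equation}\label{eq:landau}
\log g(n)\sim\sqrt{n\log n}.
\end{equation}
The fastest chain uses orbits with $\exp(\Theta(\sqrt{n\log n}))$ points. The Chinese remainder theorem nevertheless allows its full-orbit transition to be sampled exactly in polynomial time (Remark~\ref{rem:cost}).

\noindent\textbf{Further obstructions.}
Theorem~\ref{thm:drop} gives a lower bound for any distance and any adaptive choice of directions. It excludes logarithmic mixing for the $L^1$, $L^2$, Kendall, Cayley, Hamming and Ulam models when $\beta\max d\asymp n$. Theorem~\ref{thm:nogain} shows that conjugation-invariant direction laws, such as the uniform law, have $\trel\ge cn$ however long the orbits are.

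\subsection{Structure of the Paper}
Section~\ref{sec:setup} recalls the sampler and fixes notation. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the optimal direction law, using an entropy inequality proved in Section~\ref{sec:fact}. Theorem~\ref{thm:main} follows from Example~\ref{ex:L} and Theorems~\ref{thm:lower} and~\ref{thm:upper}. Section~\ref{sec:beyond} discusses other spaces and what remains open.

\section{The Sampler and Its Targets}\label{sec:setup}

\paragraph{Transition.}
Let $w>0$ be a weight on $S_n$, let $\pi\propto w$, and let $\varepsilon\in(0,1)$. As in \cite[Definition~2.1]{BW}, a \emph{direction law} is a kernel $q$ such that $q(\cdot\mid\sigma\rho^k)=q(\cdot\mid\sigma)$ for all $k$ whenever $q(\rho\mid\sigma)>0$. Given $\sigma$ and $\rho$, an interval $[k_1,k_2]$ of exponents \emph{stops} if
\[
\max\{w(\sigma\rho^{k_1}),w(\sigma\rho^{k_2})\}\le\varepsilon\sum_{k=k_1}^{k_2}w(\sigma\rho^k).
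\]

\begin{definition}[NURS \cite{BW}]
From $\sigma$, draw $\rho\sim q(\cdot\mid\sigma)$ and start with the window $\{0\}$. Repeat the following at most $M$ times. By a fair coin, choose the adjacent interval of equal length on the left or right. If this interval or one of its dyadic subintervals stops, terminate. Otherwise append it, and terminate if the enlarged window stops. Finally choose $k$ in the window with probability proportional to $w(\sigma\rho^k)$, and move to $\sigma\rho^k$.
\end{definition}

We write $K$ for this kernel, which is $\pi$-reversible \cite[Theorem~3.2]{BW}. The \emph{full-orbit kernel} $\bar K$ draws $\rho$ and then samples from $\pi$ conditioned on $\sigma\langle\rho\rangle$. It is also $\pi$-reversible.

\begin{lemma}\label{lem:window}
Condition on $\sigma$, $\rho$ and the final window. A state $\tau$ is selected with probability at most $2w(\tau)/w(\sigma)$ times the probability of selecting $\sigma$. If the window has length at least $\ord(\rho)$, then each $\tau$ is selected with at least half its probability under $\pi(\cdot\mid\sigma\langle\rho\rangle)$.
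\end{lemma}

\begin{proof}
The numbers of times that two points of the orbit occur in the window differ by at most one. The point $\sigma$ occurs at least once, and in the second case so does every point.
\end{proof}

\paragraph{Additive costs.}
For a cost matrix $A$, let $w(\sigma)=\exp(-\sum_iA(i,\sigma(i)))$. We call $i$ a \emph{site} and $\sigma(i)$ its \emph{value}. Let $\tilde A$ be obtained by subtracting row and column constants so that all rows and columns sum to zero. Replacing $A$ by $\tilde A$ does not change $\pi$. For a fixed $\theta\ge1$, consider the conditions
\begin{itemize}
\item[(A1)] $0\le A(i,a)\le\theta$;
\item[(A2)] $|A(i,a)-A(j,a)|\le\theta|i-j|/n$;
\item[(A3)] $\sum_{i,a}\tilde A(i,a)^2\ge n^2/\theta$.
\end{itemize}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$ and may change from line to line, and $n\ge n_0(\theta)$.

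\begin{example}\label{ex:L}
The model \eqref{eq:Lalpha} has $A(i,a)=\beta_0|i/n-a/n|^\alpha$. It satisfies (A1) and (A2) when $\theta\ge\alpha\beta_0$. The function $|x-y|^\alpha$ is not a function of $x$ plus a function of $y$. Convergence of Riemann sums therefore gives (A3) when $\theta$ and $n$ are large enough.
\end{example}

A law $\nu$ on bijections between two $k$-element sets is \emph{$\theta$-bounded} if it has the additive form with all costs in an interval of length $\theta$. We identify a bijection with its set of edges $e=(i,a)$, and write $\nu(e)$ for the probability that it contains $e$. Exchanging two values changes the total cost by at most $2\theta$, so
\begin{equation}\label{eq:marg}
\frac{\exp(-2\theta)}k\le\nu(e)\le\frac{\exp(2\theta)}k .
\end{equation}
Conditioning on an edge leaves a $\theta$-bounded law on the remaining sites and values.

\paragraph{Entropy.}
Put $\psi(x)=x\log x-x+1$, so that $0\le\psi(x)\le(x-1)^2$. For $f=f(\sigma)>0$ and a random variable $Y$ defined jointly with $\sigma$, let
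\[
\Ent f=\EE\Bigl[f\log\frac f{\EE f}\Bigr],\qquad\Ent(f\mid Y)=\EE\Bigl[f\log\frac f{\EE[f\mid Y]}\Bigr],\qquad\cD_K(f)=\Ent f-\Ent Kf .
\]
If $\EE f=1$ then $\Ent f=\EE\psi(f)$. We use four standard facts.
\begin{itemize}
\item[(E1)] $\Ent f=\Ent(f\mid Y)+\Ent\EE[f\mid Y]$. The first term is convex in $f$ and decreases when $Y$ is refined.
\item[(E2)] Under a product measure, $\Ent f\le\sum_k\Ent(f\mid\text{all coordinates but the $k$th})$. If reversible kernels $K_k$ on the factors each satisfy $\Ent K_kf\le\gamma\Ent f$ for all $f$, then so does $\bigotimes_kK_k$ \cite{Rag}.
\item[(E3)] If the event $\mathcal B$ is determined by $Y$ and $\PP(\mathcal B\mid\sigma)\le\delta$ for every $\sigma$, then $\EE[\mathbf1_{\mathcal B}f\log(f/\EE[f\mid Y])]\le\delta\Ent f$. Indeed, when $\EE f=1$ the left side is at most $\EE[\mathbf1_{\mathcal B}\psi(f)]$.
\item[(E4)] On $\pi$-reversible kernels, $K\mapsto\cD_K(f)$ is concave and nonnegative. In particular, $K\ge aK'$ entrywise implies $\cD_K\ge a\cD_{K'}$.
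\end{itemize}

\section{Limits on the Speed of Orbit Sampling}\label{sec:lower}

Throughout this section $\varepsilon$ is arbitrary, $N=\min\{2^M,g(n)\}$ and $m=\min\{M,\sqrt{n\log n}\}$. By \eqref{eq:landau}, $\log(2N)\le Cm$. All statements also apply to $\bar K$, with $M=\infty$.

\subsection{Arbitrary Distances}

\begin{theorem}\label{thm:drop}
Let $w>0$ be arbitrary, and choose the directions by any rule depending on the current state and the past. Then the states $X_t$ of NURS satisfy
\begin{equation}\label{eq:drop}
\EE[w(X_0)/w(X_t)]\le(2N)^t .
\end{equation}
Consequently, for any Mallows model and any $d_*$ with $\pi(d\ge d_*)\ge1/2$,
\[
\tmix(1/4)\ge\frac{\beta d_*-\log4}{\log(2N)} .
\]
For the $L^1$, $L^2$, Kendall, Cayley, Hamming and Ulam distances with $\beta=\beta_0n/\max d$, this is at least $c(\beta_0)\,n/m$ for large $n$.
\end{theorem}

\begin{proof}
A window contains at most $N$ distinct states. By Lemma~\ref{lem:window}, each contributes at most $2$ to the conditional expectation of $w(X_t)/w(X_{t+1})$. This gives \eqref{eq:drop}. Starting from the identity, Markov's inequality yields $\PP(d(X_t,\mathrm{id})\ge d_*)\le(2N)^te^{-\beta d_*}$. This probability is at least $1/4$ at time $\tmix(1/4)$.

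For the last claim we show that $d_*=\delta\max d$ is admissible for some $\delta=\delta(\beta_0)>0$. Since $\pi(\sigma)\le e^{\beta_0n}/n!$, it suffices to count small balls. At most
\[
2^n\binom{\lfloor\delta n^2\rfloor+n}{n}\le\bigl(2e^2(\delta+1/n)\bigr)^nn!
\]
permutations have $d_{L^1}\le\delta n^2$, which settles $L^1$. The inequalities $d_{L^1}^2\le n\,d_{L^2}$ and $d_{L^1}\le2d_{\mathrm{Kendall}}$ \cite{DG} settle the next two cases. In the last three, a permutation within distance $\delta n$ is a product of at most $\delta n$ transpositions, or of at most $\delta n$ insertions. There are at most $n^{2\delta n}$ such products.
\end{proof}

\subsection{Relaxation and Entropy}

Measure the size of a move $\xi\in S_n$ by
\[
\Delta(\xi)=\sum_i\Delta_{i,\xi(i)},\qquad\Delta_{ij}=\frac1n\sum_a\bigl(\tilde A(i,a)-\tilde A(j,a)\bigr)^2 .
\]
We show that a move is selected with probability exponentially small in its size. The move selected from $N$ candidates therefore has mean size $O(\log N)$.

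\begin{theorem}\label{thm:lower}
Assume \textup{(A1)} and \textup{(A3)}. For every direction law and every $\delta\in(0,1/2)$,
\[
\trel\ge\frac{cn}m,\qquad\tent\ge\frac{cn\log n}m,\qquad\tmix(\delta)\ge\frac{cn}m\log\frac1{2\delta}.
\]
\end{theorem}

\begin{proof}
If $K$ is reducible, all three times are infinite. By the definition of a direction law, $q(\cdot\mid\sigma)$ does not change along a transition. Hence, if $K$ is irreducible, $q$ does not depend on the state.

Let $X_0\sim\pi$ and $\Xi=X_0^{-1}X_1$. The direction $\rho$ is independent of $X_0$. Lemma~\ref{lem:window}, the bound $\min\{1,x\}\le\sqrt x$, and Lemma~\ref{lem:hell} below give
\begin{equation}\label{eq:select}
\PP(\Xi=\xi\mid\rho)\le\sqrt2\sum_\sigma\sqrt{\pi(\sigma)\pi(\sigma\xi)}\le\sqrt2\,e^{-c\Delta(\xi)} .
\end{equation}
Given $\rho$, the move $\Xi$ has at most $2N$ possible values. Thus $\EE e^{c\Delta(\Xi)}\le2\sqrt2N$, and by Jensen's inequality
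\begin{equation}\label{eq:jump}
\EE\Delta(\Xi)\le Cm .
\end{equation}

Consider the $n^2$ test functions $f_{aa'}(\sigma)=\tilde A(\sigma^{-1}(a),a')$. They satisfy
\[
\sum_{a,a'}\bigl(f_{aa'}(\sigma\xi)-f_{aa'}(\sigma)\bigr)^2=n\Delta(\xi),\qquad\sum_{a,a'}\Var f_{aa'}\ge e^{-2\theta}\sum_{i,a'}\tilde A(i,a')^2\ge cn^2,
\]
where the second estimate uses \eqref{eq:marg} and (A3). Add the spectral measures of the centered functions $f_{aa'}$ under $K$, and normalize the sum. By \eqref{eq:jump}, the resulting probability measure has mean at least $1-Cm/n$. This bounds $\trel$. The inequality $\tmix(\delta)\ge(\trel-1)\log(1/2\delta)$ \cite[Theorem~12.5]{LP} then bounds $\tmix$.

Jensen's inequality for the same measure gives
\[
\sum_{a,a'}\Var(K^tf_{aa'})\ge cn^2(1-Cm/n)^{2t}.
\]
By Pinsker's inequality, $(K^tf_{aa'}(\sigma)-\pi f_{aa'})^2$ is at most $C$ times the relative entropy between the laws of the position of $a$ under $K^t(\sigma,\cdot)$ and under $\pi$. Summing over $a,a'$ and applying Lemma~\ref{lem:subadd}, we obtain
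\[
\max_\sigma D(K^t(\sigma,\cdot)\|\pi)\ge cn(1-Cm/n)^{2t}.
\]
This bounds $\tent$.
\end{proof}

\begin{lemma}[Overlap with a translate]\label{lem:hell}
Under \textup{(A1)}, $\sum_\sigma\sqrt{\pi(\sigma)\pi(\sigma\xi)}\le e^{-c\Delta(\xi)}$ for all $\xi\in S_n$.
\end{lemma}

\begin{proof}
Put $V(i,a)=\tilde A(\xi^{-1}(i),a)-\tilde A(i,a)$ and $X(\sigma)=\sum_iV(i,\sigma(i))$, so that $\pi(\sigma\xi)=\pi(\sigma)e^{-X(\sigma)}$. The function $\phi(t)=\log\pi(e^{-tX})$ vanishes at $0$ and $1$, and the sum in the lemma equals $e^{\phi(1/2)}$. For $t\in[0,1]$, $\phi''(t)$ is the variance of $X$ under a $\theta$-bounded law $\nu$. It suffices to show $\Var_\nu X\ge c\Delta(\xi)$.

Choose $\lfloor n/2\rfloor$ disjoint pairs of sites uniformly at random, and condition on the unordered pair of values at each. The orders within the pairs are then independent, and each order has probability at least $(1+e^{2\theta})^{-1}$. By \eqref{eq:marg}, two given sites carry two given distinct values with probability at least $c/n^2$. Bounding the variance below by the expected conditional variance gives
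\[
\Var_\nu X\ge\frac c{n^3}\sum_{i,j,a,a'}\bigl(V(i,a)+V(j,a')-V(i,a')-V(j,a)\bigr)^2 .
\]
The rows and columns of $V$ sum to zero, so the last sum equals $4n^2\sum_{i,a}V(i,a)^2=4n^3\Delta(\xi)$.
\end{proof}

\subsection{When Long Orbits Do Not Help}

\begin{theorem}\label{thm:nogain}
Assume \textup{(A1)} and \textup{(A3)}, and suppose that either
\begin{itemize}
\item[\textup{(i)}] $q$ is state-independent and invariant under conjugation, or
\item[\textup{(ii)}] $q$ is arbitrary and $\Delta_{ij}\ge1/\theta$ for all $i\ne j$.
\end{itemize}
Then, for every $M$, the bounds of Theorem~\ref{thm:lower} hold with $m$ replaced by $1$.
\end{theorem}

\begin{proof}
It suffices to improve \eqref{eq:jump} to $\EE\Delta(\Xi)\le C$. By \eqref{eq:select},
\[
\EE\Delta(\Xi)\le C\,\EE\sum_{\xi\in\langle\rho\rangle\setminus\{\mathrm{id}\}}e^{-c\Delta(\xi)}.
\]
A permutation that moves $k$ sites has order at most $g(k)$. A cyclic group has at most $g(k)^2$ elements of order at most $g(k)$. In case (ii) each such permutation has $\Delta(\xi)\ge k/\theta$, so the right side is at most $C\sum_kg(k)^2e^{-ck}$. This series converges by \eqref{eq:landau}.

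In case (i), first conjugate $\rho$ by an independent uniform permutation. A permutation $\xi$ that moves $k$ sites has at least $k/3$ disjoint pairs $\{i,\xi(i)\}$, and conjugation turns them into uniformly random disjoint pairs. The numbers $\Delta_{ij}$ lie in $[0,16\theta^2]$, and their average over all $(i,j)$ is at least $2/\theta$ by (A3). Expose the first $\lceil c'k\rceil$ pairs in turn. At each stage at most $2c'n$ sites have been used, so for small $c'$ the next $\Delta_{ij}$ has conditional mean at least $1/\theta$. The mean of $e^{-c\Delta(\xi)}$ after conjugation is therefore exponentially small in $k$, and the same series applies.
\end{proof}

A speedup thus requires sites with similar costs, and a direction law that takes account of which sites these are.

\section{Mixing with Prime-Cycle Directions}\label{sec:upper}

The construction has three parts. First, under (A2), rearranging $p$ consecutive sites changes the cost by $O(p^2/n)$. We can therefore pad a few distant sites with consecutive ones to form a $p$-cycle, all of whose powers are affordable. Second, choosing among $p$ powers compensates for a cost of order $\log p$, so one cycle can carry about $\log p$ distant sites. Third, cycles of distinct prime lengths rotate independently along a single orbit.

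For primes of size $P$, the cycles fit into $[n]$ when $P^2/\log P\lesssim n$. The padding is affordable when $P^2/n\lesssim\log P$. Both conditions hold up to $P\asymp\sqrt{n\log n}$, which is why the construction reaches Landau's bound.

\subsection{Mixing Result}

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)} and \textup{(A2)}, and let $1\le m\le\min\{M,\log_2(1/\varepsilon),\sqrt{n\log n}\}$. There is a state-independent direction law, depending only on $n$, $m$ and $\theta$, such that
\[
\Ent Kf\le(1-cm/n)\Ent f\qquad\text{for all }f\ge0 .
\]
Consequently $\trel\le Cn/m$, $\tent\le C(n/m)\log n$ and $\tmix(\delta)\le C(n/m)\log(n/\delta)$. The same holds for $\bar K$.
\end{theorem}

Let $L=\lceil\log_2\log n\rceil$, so that $\log n\le2^L\le2\log n$. For $0\le j\le L$, the \emph{cells of level $j$} are the $4^j$ sets
\[
\{i:(k-1)n4^{-j}<i\le kn4^{-j}\},\qquad1\le k\le4^j .
\]
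Each has between $\frac12n4^{-j}$ and $2n4^{-j}$ sites.

For a set $W$ of sites, let $\cT_{W,b}(f)$ be the average of $\Ent(f\mid\sigma H)$, where $H$ is generated by $3$-cycles on $b$ uniformly random disjoint triples in $W$. This quantity increases with $b$. Let $\cP_W(f)$ be the same average when $H$ is generated by one uniform transposition in $W$.

\begin{proposition}[Entropy factorization]\label{prop:fact}
Assume \textup{(A1)}, and let $1\le b_j\le n4^{-j}/6$ be integers. Put $\lambda_j=1$ for $j<L$ and $\lambda_L=\log n$. Then
\[
\Ent f\le C\sum_{j=0}^L\lambda_j\frac n{b_j}\avg_{J\text{ of level }j}\bigl(\cT_{J,b_j}(f)+\cP_J(f)\bigr).
\]
\end{proposition}

\begin{proposition}[One orbit updates many triples]\label{prop:emul}
Under the hypotheses of Theorem~\ref{thm:upper}, there are integers $b_j$ with $cm2^j\le b_j\le n4^{-j}/6$ and the following property. For each cell $J$ of level $j$ there is a state-independent direction law $q_J$, depending only on $J,n,m,\theta$, for which both $\cD_K(f)$ and $\cD_{\bar K}(f)$ are at least $c\,\cT_{J,b_j}(f)$.
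\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose level $j<L$ with probability $a_j=2^{-j-2}$, and level $L$ with the remaining probability $a_L\ge1/2$. Choose a uniform cell $J$ of that level. With probability $1/2$ draw $\rho$ from $q_J$. Otherwise let $\rho$ be a uniform transposition in $J$.

For a transposition the final window has even length, so NURS samples exactly from the two-point orbit. By (E1), (E4) and Proposition~\ref{prop:emul},
\[
\cD_K(f)\ge c\sum_{j=0}^La_j\avg_J\bigl(\cT_{J,b_j}(f)+\cP_J(f)\bigr).
\]
Since $\lambda_jn/b_j\le C(n/m)a_j$ for every $j$, Proposition~\ref{prop:fact} gives $\cD_K(f)\ge(cm/n)\Ent f$. This extends to $f\ge0$ by continuity, and the argument for $\bar K$ is identical.

Taking $f=1+th$ and letting $t\to0$ gives $\Var Kh\le(1-cm/n)\Var h$, which bounds $\trel$. A point mass has relative entropy at most $\log n!+\theta n$. Iteration and Pinsker's inequality give the remaining bounds.
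\end{proof}

\subsection{A Single Prime Cycle}

\begin{lemma}\label{lem:prime}
There is an absolute constant $p_0$ such that the following holds for every prime $p\ge p_0$. Let $\nu$ be a law on the alternating group $\Alt(p)$ with $\max\nu/\min\nu\le p^{1/8}$. Let $Q$ be the kernel that draws a uniform $p$-cycle $\rho$ and samples from $\nu(\cdot\mid\sigma\langle\rho\rangle)$. Then $\Ent_\nu Qf\le\frac78\Ent_\nu f$ for all $f>0$.
\end{lemma}

\begin{proof}
Put $R=p^{1/8}$. Write $\nu=wu$ with $u$ uniform, so that $u(w)=1$.

\textbf{Spectral bound.}
Let $\Pi_\rho$ denote uniform averaging over $\sigma\langle\rho\rangle$. Since $p$ is prime, each $\rho^k$ with $0<k<p$ is a uniform $p$-cycle. Hence $\EE\Pi_\rho=\frac1pI+(1-\frac1p)T$, where $T$ is the walk generated by $p$-cycles. By the Murnaghan--Nakayama rule, $T$ acts on the hook representation $(p-k,1^k)$ of $S_p$ by the scalar $(-1)^k/\binom{p-1}k$, and on all other irreducible representations by zero.

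A mean-zero function on $\Alt(p)$, extended by zero, is orthogonal to the trivial and sign characters. So $\EE\Pi_\rho$ has norm at most $2/p$ on such functions. If $\nu(h)=0$, then
\[
\langle h,Qh\rangle_\nu=\EE\,u\Bigl(\frac{(\Pi_\rho(wh))^2}{\Pi_\rho w}\Bigr)\le\frac2p\,\frac{u(w^2h^2)}{\min w}\le\frac{2R}p\,\nu(h^2).
\]
As $Q$ is an average of orthogonal projections, it follows that
\begin{equation}\label{eq:Qvar}
\Var_\nu Qh\le(2R/p)^2\Var_\nu h .
\end{equation}

\textbf{Pointwise bound.}
A given $p$-cycle $\xi$ lies in $\langle\rho\rangle$ with probability $(p-1)/(p-1)!$. In that case $\sigma\xi$ is selected with probability at most $Rw(\sigma\xi)/p$. Since $\nu(\tau)=2w(\tau)/p!$, we get $Q(\sigma,\tau)\le\frac12pR\,\nu(\tau)$ for $\tau\ne\sigma$. Also $Q(\sigma,\sigma)\le R/p$. Normalizing $\nu(f)=1$, we obtain
\begin{equation}\label{eq:Qpt}
Qf\le(R/p)f+pR/2 .
\end{equation}

\textbf{Truncation.}
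Put $\Lambda=p^{3/2}$, $f_1=\min\{f,\Lambda\}$ and $f_2=f-f_1$.

Where $f>\Lambda$, \eqref{eq:Qpt} gives $Qf\le\delta f$ with $\delta=R/\sqrt p$. There, by convexity, $\psi(Qf)\le1+\delta\psi(f)\le2\delta\psi(f)$.

Where $f\le\Lambda$, \eqref{eq:Qpt} gives $Qf\le pR$. There, since $\psi'=\log$, we have $\psi(Qf)\le\psi(Qf_1)+Qf_2\log(pR)$.

Next, $(f_1-1)^2\le2\Lambda\psi(f_1)\le2\Lambda\psi(f)$, because $\psi''\ge1/\Lambda$ on $(0,\Lambda]$. By \eqref{eq:Qvar},
\[
\nu\bigl(\psi(Qf_1)\bigr)\le\Var_\nu Qf_1+\nu(f_2)^2\le\frac{8R^2}{\sqrt p}\Ent_\nu f+\nu(f_2).
\]
Finally $\psi(f)\ge f_2\log\Lambda$, so $\nu(f_2)\le\Ent_\nu f/\log\Lambda$. Altogether,
\[
\Ent_\nu Qf\le\Bigl(\frac{2R+8R^2}{\sqrt p}+\frac{1+\log(pR)}{\frac32\log p}\Bigr)\Ent_\nu f .
\]
The factor tends to $3/4$ as $p\to\infty$.
\end{proof}

\subsection{The Direction Law}

\begin{proof}[Proof of Proposition~\ref{prop:emul}]
Fix a cell $J$ of level $j$. The direction will have $r$ nontrivial cycles. Their lengths will be distinct primes in $(P/2,P]$, and each will contain $s$ random triples. We set $b_j=rs$.

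\textbf{Step 1: parameters.}
Let $\kappa=1/(300\theta)$ and $z=\kappa m/10$. Let $m_0$ and $P_0$ be large integers depending only on $\theta$. Call the level \emph{coarse} if $m>m_02^j$, and \emph{fine} otherwise. On a coarse level put
\[
P=\Bigl\lfloor\min\bigl\{e^z,\ \kappa2^{-j}\sqrt{n\log n}\bigr\}\Bigr\rfloor,\quad r=\max\Bigl\{1,\Bigl\lfloor\frac{2^{-j}z}{\log P}\Bigr\rfloor\Bigr\},\quad s=\lfloor\kappa4^j\log P\rfloor .
\]
On a fine level put $P=P_04^j$, $r=1$ and $s=4^j$. By the choice of $m_0$, $P_0$ and $n_0$, we may assume that $P$ exceeds any given constant. We claim that $(P/2,P]$ contains at least $r$ primes and that
\begin{gather}
rs\ge cm2^j,\qquad6s\le P,\qquad8rP\le n4^{-j},\label{eq:par1}\\
\omega:=4\theta P^2/n+12\theta s4^{-j}\le\tfrac18\log(P/2).\label{eq:par2}
\end{gather}
Note that \eqref{eq:par1} implies the required bounds on $b_j$.

On a fine level these claims follow from $4^j\le4\log^2n$ and Bertrand's postulate, and $\omega\le13\theta$.

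On a coarse level, $rs\ge\kappa z2^j/4$ and $r\log P\le z$. Suppose first that $P=\lfloor e^z\rfloor$. Then $r=1$, and $6s\le6m^3\le P$ because $m>m_02^j$. Otherwise $P\ge n^{1/4}$, and $6s\le24\log^3n\le P$.

If $r=1$, then $8P\le8\sqrt{n\log n}\le n4^{-j}$, and Bertrand's postulate supplies the prime. If $r\ge2$, then $P=\lfloor\kappa2^{-j}\sqrt{n\log n}\rfloor$, and $m\le\sqrt{n\log n}$ gives $r\le P/(5\log P)$. The prime number theorem supplies the primes, and $8rP\le2P^2/\log P\le8\kappa^2n4^{-j}$.

Lastly $P^2/n\le4\kappa^2\log P$, as one sees by treating $P\ge n^{1/4}$ and $P<n^{1/4}$ separately. Hence $\omega\le28\theta\kappa\log P\le\frac1{10}\log P$, which gives \eqref{eq:par2}.

\textbf{Step 2: blocks.}
Fix distinct primes $p_1,\dots,p_r\in(P/2,P]$. Choose $rs$ uniformly random disjoint triples in $J$ and divide them into $r$ groups of $s$. By \eqref{eq:par1}, $J$ contains $2r$ fixed disjoint intervals of length $2P$. The triples occupy at most $rP/2$ sites, so at least $r$ of these intervals have $P$ or more unoccupied sites. Call the first $r$ of them $I_1,\dots,I_r$.

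Let the block $B_k$ consist of the $k$th group of triples and the first $p_k-3s$ unoccupied sites of $I_k$. The blocks are disjoint and $|B_k|=p_k$. Define $q_J$ as the law of
\[
\rho=\rho_1\cdots\rho_r,\qquad\rho_k\text{ independent uniform $p_k$-cycles on }B_k .
\]
Fix $i_k\in I_k$. The sum $\sum_{i\in B_k}A(i_k,\sigma(i))$ does not depend on how the values in $B_k$ are arranged. By (A2), it differs from the true cost of the block by at most $\theta(2P^2+3s|J|)/n\le\omega/2$. Therefore the weights of two arrangements of the same values on $B_k$ differ by a factor of at most $e^\omega\le p_k^{1/8}$.

From now on we condition on the triples, and hence on the blocks. The kernels $K$ and $\bar K$ refer to the conditional direction law. By (E4), it suffices to bound their entropy loss below by $c\Ent(f\mid\sigma H)$, where $H$ is generated by $3$-cycles on the triples.

\textbf{Step 3: the full orbit.}
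By the Chinese remainder theorem, $\langle\rho\rangle=\prod_k\langle\rho_k\rangle$. Let $\Gamma=\prod_k\Alt(B_k)$. On each coset $\sigma\Gamma$ the conditional law of $\pi$ is a product measure, and $\bar K$ is a product of kernels of the form in Lemma~\ref{lem:prime}. Since $H\subseteq\Gamma$, (E1) and (E2) give
\[
\cD_{\bar K}(f)\ge\tfrac18\Ent(f\mid\sigma\Gamma)\ge\tfrac18\Ent(f\mid\sigma H).
\]
By (E4), it remains to prove $K\ge c\bar K$.

\textbf{Step 4: stopping rules on coarse levels.}
Here $\ord(\rho)\le P^r\le e^z\le2^M$, and the weights along the orbit differ by a factor of at most $R=e^{z/8}$. An interval of length $\ell$ cannot stop if $\varepsilon\ell R<1$. Since $\varepsilon\le2^{-m}$ and $m>m_0$, this covers all $\ell\le2\ord(\rho)$. The doubling therefore continues until the window has length at least $\ord(\rho)$. Lemma~\ref{lem:window} gives $K\ge\bar K/2$.

\textbf{Step 5: stopping rules on fine levels.}
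Now $\rho$ is a single $p$-cycle, and the weights along its orbit differ by a factor of at most $R=e^{13\theta}$. Let $\ell\ge2$ be the largest power of two with $\ell\le2^M$ and $\ell\le\max\{2,1/(\varepsilon R)\}$. No interval of length at most $\ell/2$ stops, so the first $\log_2\ell$ doublings are always accepted. Every interval of length at least $R/\varepsilon$ stops, so the final window has length at most $\min\{2^M,2R/\varepsilon\}\le4R^2\ell$.

After the first $\log_2\ell$ doublings, the right endpoint is uniform on $\{0,\dots,\ell-1\}$ and independent of $\rho$. Hence, given $\rho$, each exponent $k\in\{1,\dots,\ell/2\}$ is selected with probability at least $c/\ell$. At least half of these exponents are not divisible by $p$, and for each of those $\rho^k$ is a uniform $p$-cycle. Thus $K(\sigma,\sigma\xi)\ge c/(p-1)!$ for every $p$-cycle $\xi$ on the block. Also $K(\sigma,\sigma)\ge1/(2pR)$ by Lemma~\ref{lem:window}. The only nonzero entries of $\bar K$ are $\bar K(\sigma,\sigma\xi)\le R/(p-1)!$ and $\bar K(\sigma,\sigma)\le R/p$. So $K\ge c\bar K$.
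\end{proof}

\begin{remark}[Computational cost]\label{rem:cost}
By Step~3, the full-orbit transition is sampled exactly by choosing one rotation of each cycle independently. This takes $\sum_kp_k^2=O(n^{3/2}\sqrt{\log n})$ evaluations of $A$, so the rate $\sqrt{n\log n}$ is reached by a polynomial-time kernel. The gain is in the number of transitions, not in total work. If a transition evaluates $2^M$ weights, Theorem~\ref{thm:main} shows that $M=1$ is already optimal per evaluation, up to a constant.
\end{remark}

\section{Entropy Factorization}\label{sec:fact}

This section proves Proposition~\ref{prop:fact}. We first reveal a random part of $\sigma$, chosen so that the rest is exactly uniform, and show that a constant fraction of the entropy survives. We then treat the uniform measure one scale at a time.

\subsection{Reduction to Uniform Permutations}

\begin{lemma}[Subadditivity]\label{lem:subadd}
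If $\nu$ is $\theta$-bounded and $\mu$ is any law on the same set, then
\[
\sum_e\nu(e)\,\psi\bigl(\mu(e)/\nu(e)\bigr)\le C\,D(\mu\|\nu).
\]
The left side equals the sum of the marginal relative entropies of the $\sigma(i)$, and also that of the $\sigma^{-1}(a)$.
\end{lemma}

\begin{proof}
\textbf{A variance bound.}
Consider two $\theta$-bounded laws, defined by the same costs, whose vertex sets differ only in that a vertex $x$ is replaced by $x'$. Reveal the partner $y$ of $x$ under the first law and the partner $y'$ of $x'$ under the second. By \eqref{eq:marg}, they can be coupled to agree with probability at least $\exp(-2\theta)$. If they agree, the remaining laws coincide. If not, the remaining vertex sets differ only in that $y'$ is replaced by $y$, and we repeat. The two bijections then differ in at most $C$ edges on average.

Apply this to $\nu(\cdot\mid(i,a))$ and $\nu(\cdot\mid(i,a'))$, and average over $a'$. We get $\sum_{e'}|\nu(e'\mid e)-\nu(e')|\le C$ for every edge $e$. For $\Phi(\sigma)=\sum_{e\in\sigma}\phi_e$, the inequality $2|\phi_e\phi_{e'}|\le\phi_e^2+\phi_{e'}^2$ now gives
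\begin{equation}\label{eq:varlin}
\Var_\nu\Phi\le C\sum_e\nu(e)\phi_e^2 .
\end{equation}

Put $x_e=\mu(e)/\nu(e)$, $C_1=\exp(4\theta+1)$ and $x_*=\exp(2)C_1^2$. We apply the variational bound $D(\mu\|\nu)\ge\mu(\Phi)-\log\nu(\exp\Phi)$ twice.

\textbf{Edges with $x_e<x_*$.}
Take $\phi_e=\delta(x_e-1)$ on these edges and $\phi_e=0$ elsewhere, with $0<\delta\le1/x_*$. For $t\in[0,1]$, the tilt of $\nu$ by $\exp(t\Phi)$ is $(\theta+2)$-bounded. Taylor's formula, \eqref{eq:varlin} for these tilts, and \eqref{eq:marg} give $\log\nu(\exp\Phi)\le\nu(\Phi)+C\sum_e\nu(e)\phi_e^2$. For a small constant $\delta$,
\[
D(\mu\|\nu)\ge(\delta-C\delta^2)\sum_{x_e<x_*}\nu(e)(x_e-1)^2\ge c\sum_{x_e<x_*}\nu(e)\psi(x_e).
\]

\textbf{Edges with $x_e\ge x_*$.}
Iterating \eqref{eq:marg} and using $k(k-1)\cdots(k-l+1)\ge k^l\exp(-l)$, we find $\nu(F\subseteq\sigma)\le\prod_{e\in F}C_1\nu(e)$ for every set $F$ of edges. If $\phi\ge0$, expanding the product $\exp\Phi=\prod_{e\in\sigma}(1+(\exp\phi_e-1))$ yields
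\[
\log\nu(\exp\Phi)\le C_1\sum_e\nu(e)(\exp\phi_e-1).
\]
Take $\phi_e=\log(x_e/C_1)$ when $x_e\ge x_*$, and $\phi_e=0$ elsewhere. Then
\[
D(\mu\|\nu)\ge\sum_{x_e\ge x_*}\nu(e)x_e\bigl(\log(x_e/C_1)-1\bigr)\ge\frac12\sum_{x_e\ge x_*}\nu(e)\psi(x_e).\qedhere
\]
\end{proof}

Given $\sigma\sim\pi$, declare each site $i$ \emph{free} independently, with probability $\exp(A(i,\sigma(i))-\theta)\ge\exp(-\theta)$. Let $U$ be the set of free sites, and let $Y$ record $U$ and the values outside $U$.

\begin{lemma}[Localization]\label{lem:local}
Assume \textup{(A1)}. Given $Y$, the arrangement of the remaining values on $U$ is uniform. Moreover $\Ent f\le C\Ent(f\mid Y)$.
\end{lemma}

\begin{proof}
We follow the negative-fields scheme of \cite{CE}. Reveal each edge $e\in\sigma$ at an independent exponential time of rate $\gamma_e=\theta-A(e)\in[0,\theta]$. Let $\nu_t$ be the conditional law of $\sigma$ at time $t\in[0,1]$. On the unrevealed sites and values it has cost $(1-t)A+t\theta$. It is therefore $\theta$-bounded, and uniform at $t=1$. The edges revealed by time $1$ give $Y$.

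Put $F_t=\nu_t(f)$. An unrevealed edge $e$ appears at rate $\gamma_e\nu_t(e)$, and $F_t$ then jumps to $\nu_t(f\mid e)$. Between jumps, $F_t$ has derivative $-\sum_e\gamma_e\nu_t(e)(\nu_t(f\mid e)-F_t)$. Hence
\[
\frac d{dt}\EE[F_t\log F_t]=\EE\sum_e\gamma_e\nu_t(e)F_t\,\psi\Bigl(\frac{\nu_t(f\mid e)}{F_t}\Bigr)\le C\,\EE\Ent_{\nu_t}f,
\]
by Lemma~\ref{lem:subadd} with $\mu=f\nu_t/F_t$. Since $\EE\Ent_{\nu_t}f=\pi(f\log f)-\EE[F_t\log F_t]$, Gr\"onwall's inequality gives $\EE\Ent_{\nu_1}f\ge\exp(-C)\Ent f$.
\end{proof}

\subsection{Simultaneous Triples under the Uniform Measure}

\begin{lemma}\label{lem:unif}
Let $u$ be the uniform law on arrangements of $v$ values on a set $W$ of $v$ sites, and let $1\le b\le v/3$. Under $u$,
\[
\Ent f\le C\lambda\,\frac vb\bigl(\cT_{W,b}(f)+\cP_W(f)\bigr)
\]
with $\lambda=\log v$ and $C$ absolute. Suppose in addition that $W$ is colored, that each color occupies at least $\eta v$ sites, and that $f$ depends only on the color of the site holding each value. Then the inequality holds with $\lambda=1$ and $C=C(\eta)$.
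\end{lemma}

\begin{proof}
In the first case give every site its own color. Let $x_a$ be the color of the site holding $a$. Normalize $u(f)=1$ and put $\mu=fu$. Since $\sigma H=(\sigma H\sigma^{-1})\sigma$, we may compute $\cT$ and $\cP$ with random triples and pairs of values in place of sites.

Let $a_1,\dots,a_v$ be an independent uniform ordering of the values. The \emph{past} at time $t$ consists of $a_1,\dots,a_{t-1}$ and their colors. For a remaining value $a$, let $\mu_a$ be the law of $x_a$ under $\mu$ given the past. The average $\bar\mu$ of these laws is the empirical distribution of the unused colors. It is therefore also the conditional law of each $x_a$ under $u$. By the chain rule, with expectations under $\mu$,
\begin{equation}\label{eq:chain}
\Ent f=\sum_{t=1}^{v-2}\EE h_t+\cP_W(f),\qquad h_t=\avg_aD(\mu_a\|\bar\mu).
\end{equation}
Here $\cP_W(f)$ is the contribution of the last two values.

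\textbf{The contributions of disjoint triples add.}
Let $T\subseteq\{1,\dots,v-2\}$ have at most $b$ elements, any two differing by at least $3$. Split $(x_{a_1},\dots,x_{a_v})$ into consecutive pieces $Z_1,Z_2,\dots$, with a triple starting at each $t\in T$ and singletons elsewhere. Let $[Z_k]$ be $Z_k$ up to cyclic rotation. Write $D(\cdot\mid\cdot)$ for conditional relative entropies of $\mu$ with respect to $u$, averaged over the ordering.

Under $u$, the law of $Z_k$ given $Z_{<k}$ depends only on $[Z]_{<k}$. Convexity therefore gives $D([Z_k]\mid[Z]_{<k})\le D([Z_k]\mid Z_{<k})$. By (E1) and the chain rule,
\[
\cT_{W,b}(f)\ge D(Z)-D([Z])\ge\sum_k\bigl(D(Z_k\mid Z_{<k})-D([Z_k]\mid Z_{<k})\bigr).
\]
The $k$th term is the expected relative entropy of the conditional law of $Z_k$ with respect to its own average over rotations. Keeping only the first coordinate of each triple, we obtain
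\begin{equation}\label{eq:add}
\cT_{W,b}(f)\ge\sum_{t\in T}\EE d_t,\qquad d_t=D\Bigl(\mu_{a_t}\Big\|\frac{\mu_{a_t}+\mu_{a_{t+1}}+\mu_{a_{t+2}}}3\Bigr),
\end{equation}
where all three laws are conditioned on the past at time $t$.

\textbf{One triple.}
Use $D(\mu'\|\mu'')\ge\|\sqrt{\mu'}-\sqrt{\mu''}\|_2^2$, the exchangeability of $a_t$ and $a_{t+1}$, and the triangle inequality. They give
\[
\EE[d_t\mid\text{past}]\ge\tfrac14\EE\bigl[\|\sqrt{\mu_{a_t}}-\sqrt{\mu_{a_{t+1}}}\|_2^2\bigm|\text{past}\bigr]\ge\tfrac12\sum_y\Var_a\sqrt{\mu_a(y)} .
\]
For $\Lambda\ge3$ and $0\le x\le\Lambda$ we have $\psi(x)\le9(\log\Lambda)(\sqrt x-1)^2$. A nonnegative variable $X$ of mean one satisfies $\EE(\sqrt X-1)^2\le2\Var\sqrt X$. Apply these two facts to $X=\mu_a(y)/\bar\mu(y)$ with $a$ uniform, for each unused color $y$. On the event $\mathcal G_t$ that $\mu_a\le\Lambda\bar\mu$ for all remaining $a$, we get
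\[
h_t\le36(\log\Lambda)\,\EE[d_t\mid\text{past}].
\]
The times $1,\dots,v-2$ can be partitioned into at most $v/b+3\le2v/b$ sets $T$ as above. By \eqref{eq:add},
\begin{equation}\label{eq:good}
\sum_{t=1}^{v-2}\EE[h_t\mathbf1_{\mathcal G_t}]\le72(\log\Lambda)\frac vb\,\cT_{W,b}(f).
\end{equation}

\textbf{Choice of $\Lambda$.}
If $k$ values remain, then $\mu_a\le k\bar\mu$. So $\mathcal G_t$ always holds for $\Lambda=v$, and the first claim follows from \eqref{eq:chain} and \eqref{eq:good}.

In the colored case take $\Lambda\ge3/\eta$. The event $\mathcal G_t$ can fail only if $k>\Lambda$ and some color has frequency below $\eta/2$ among the $k$ remaining values. Given the arrangement, these values are a uniform sample without replacement. By Hoeffding's inequality \cite{Hoe}, the failure probability is at most $\eta^{-1}\exp(-\eta^2k/2)$. Now $h_t$ is at most the relative entropy of the whole conditional law given the past, so (E3) yields
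\[
\sum_t\EE[h_t\mathbf1_{\mathcal G_t^c}]\le\eta^{-1}\sum_{k>\Lambda}\exp(-\eta^2k/2)\,\Ent f .
\]
For a large constant $\Lambda=\Lambda(\eta)$ this is at most $\frac12\Ent f$. The second claim follows from \eqref{eq:chain} and \eqref{eq:good}.
\end{proof}

\subsection{Summing over Scales}

\begin{proof}[Proof of Proposition~\ref{prop:fact}]
Call $Y$ \emph{good} if $|U\cap J|\ge\frac12e^{-\theta}|J|$ for every cell of level $L$, and hence for every cell. Given $\sigma$, this fails with probability at most $4^L\exp(-cn/\log^2n)=o(1)$. Use a superscript $Y$ for quantities computed under the conditional law given $Y$, which is uniform. Lemma~\ref{lem:local} and (E3) give
\begin{equation}\label{eq:goodY}
\Ent f\le C\,\EE\bigl[\mathbf1_{\{Y\text{ good}\}}\Ent^Yf\bigr].
\end{equation}

Fix a good $Y$. Let $G_j=\prod_J\Sym(U\cap J)$, the product being over cells of level $j$, and let $G_{L+1}$ be trivial. Put $f_j(\sigma)=\avg_{\xi\in G_j}f(\sigma\xi)$. Then $f_0$ is constant and $f_{L+1}=f$. By (E1) and (E2),
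\begin{equation}\label{eq:scales}
\Ent^Yf=\sum_{j=0}^L\Ent^Y(f_{j+1}\mid\sigma G_j)\le\sum_{j=0}^L\ \sum_{J\text{ of level }j}\Ent^Y\bigl(f_{j+1}\mid\sigma\Sym(U\cap J)\bigr).
\end{equation}

Apply Lemma~\ref{lem:unif} on each coset of $\Sym(U\cap J)$. For $j=L$ use its first form. For $j<L$ color $U\cap J$ by the four subcells of $J$. On each coset $f_{j+1}$ depends only on the colors, and each color has frequency at least $\eta=e^{-\theta}/32$, so the second form applies.

The functionals $\cT^Y_{U\cap J,b}$ and $\cP^Y_{U\cap J}$ are convex. They are invariant under right translation by $G_{j+1}$, since this group preserves $U\cap J$. Their values at $f_{j+1}$ are thus at most their values at $f$. For every $1\le b\le|U\cap J|/3$, the $(j,J)$ term of \eqref{eq:scales} is therefore at most
\begin{equation}\label{eq:cell}
C\lambda_j\frac{|J|}b\bigl(\cT^Y_{U\cap J,b}(f)+\cP^Y_{U\cap J}(f)\bigr).
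\end{equation}

It remains to remove the conditioning. Choose $b_j$ random disjoint triples in $J$, independently of $(\sigma,Y)$. Let $H$ be the group they generate, and let $H^U$ be the subgroup generated by the $b'$ triples that lie in $U$. For good $Y$, each triple lies in $U$ with probability at least a constant $c_1>0$. Since $b'\le b_j$, we have $b'\ge b:=\lceil c_1b_j/2\rceil$ with probability at least $c_1/2$. Given $b'$, these triples are uniform in $U\cap J$. Hence
\[
\cT^Y_{U\cap J,b}(f)\le C\,\EE_H\Ent^Y(f\mid\sigma H^U).
\]
For fixed $H$, the pair $(Y,\sigma H^U)$ determines $\sigma H$. By (E1), the average of $\Ent^Y(f\mid\sigma H^U)$ over $Y$ is at most $\Ent(f\mid\sigma H)$. Therefore
\[
\EE\bigl[\mathbf1_{\{Y\text{ good}\}}\cT^Y_{U\cap J,b}(f)\bigr]\le C\,\cT_{J,b_j}(f).
\]
The same argument with one pair bounds $\EE[\mathbf1_{\{Y\text{ good}\}}\cP^Y_{U\cap J}(f)]$ by $C\,\cP_J(f)$. Combining these estimates with \eqref{eq:goodY}--\eqref{eq:cell} and $|J|\le2n4^{-j}$ proves the proposition.
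\end{proof}

\section{Beyond Additive Costs}\label{sec:beyond}

\textbf{General discrete spaces.}
The proof of \eqref{eq:drop} uses no group structure. It applies to the samplers proposed in \cite[Section~6]{BW}, which follow orbits of arbitrary bijections of a finite set, with $N$ the largest number of distinct states in a window. Suppose the median log-weight lies at least $cn$ below the maximum, as it does for the $n$-fold product of a fixed nonuniform law with full support. Then mixing in $O(\log n)$ steps requires windows with $\exp(\Omega(n/\log n))$ distinct states. Hamiltonian methods avoid this obstruction because they select by the joint weight of position and momentum. The discrete dynamics of \cite{BGZ} also carry a momentum, and are not covered by our lower bounds.

\textbf{Open directions.}
Three questions remain. First, at the fixed total-variation accuracy $1/4$, our results place the optimal mixing time between $cn/m$ and $Cn\log n/m$, and we have not closed this logarithmic gap. Second, the upper bound uses additivity of the cost. It does not cover the Kendall model, where different cycles interact, although Theorem~\ref{thm:drop} does. Third, when $\beta\gg n^{-\alpha}$ the measure concentrates near the diagonal and fewer sites have similar costs. Theorem~\ref{thm:nogain}(ii) suggests that the available speedup eventually shrinks with the width of the band, and it would be interesting to determine how.

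\end{document}
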